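# Sustained Oscillations of Chahine's Multiplicative Algorithm for Totally Positive Kernels

Claude

*Autonomous unpublished manuscript*

We study the iteration $x_j\leftarrow x_jb_j/[Ax]_j$ of Chahine and Gold for an $N\times N$ system $Ax=b$ with $b>0$. If $A$ is totally positive, the derivative of the iteration in logarithmic variables has its spectrum in $[0,1)$ at every point, and for $N\le3$ the iteration converges from every positive starting point. We prove that for each $N\ge8$ it can nevertheless oscillate forever, although the system has an exact positive solution. This happens for the Laplace kernel at suitably chosen nodes, and on an open set of matrices, data and starting points. Under-relaxation does not remove the oscillation. The same matrices yield competitive Lotka–Volterra systems with D-stable interactions whose positive equilibrium is not globally attracting.

*Key words:* multiplicative iterative algorithms, Chahine's relaxation method, Gold's deconvolution, total positivity, remote sensing, D-stability.

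## 1. Introduction

Let $A$ be an $N\times N$ matrix with positive entries and let $b>0$. This paper concerns the solution of

$$Ax=b,\qquad x\ge0, \tag{1.1}$$

by the multiplicative algorithms

$$x_j^{n+1}=x_j^n\,\big(b_j/[Ax^n]_j\big)^{\omega_n},\qquad j=1,\dots,N, \tag{1.2}$$

and

$$x_j^{n+1}=x_j^n\big/\big(1+\omega_n([Ax^n]_j/b_j-1)\big),\qquad j=1,\dots,N. \tag{1.3}$$

For $\omega_n=1$ both reduce to the method used by Gold [12] for unfolding spectra and by Chahine [3, 4] for atmospheric sounding. It preserves positivity and needs only the forward model.

Barcilon [2] gave sufficient conditions for convergence, and Chu [5] treated the triangular matrices of limb viewing. Applied to normal equations, the method is the image space reconstruction algorithm of Daube-Witherspoon and Muehllehner [8]. De Pierro [10] proved convergence for symmetric positive definite $A$. Eggermont [11] included the semidefinite case, as part of a general theory based on the decrease of an objective function and of a Kullback–Leibler divergence. Algorithm (1.3) is his explicit algorithm, with a relative residual in place of the gradient.

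The matrices of remote sensing are generally not symmetric, and then that theory does not apply. In [11, Section 6.2] Eggermont doubts the method in this setting, on the ground that inconsistent data cause oscillations. We ask whether it is reliable even for exact data.

For arbitrary positive matrices it is not, since the solution may be a repelling fixed point. But the classical kernels, such as $e^{-kp}$ and the Gaussian, are *totally positive*, and this excludes every local instability. The linearization is stable and nonoscillatory at the solution and at every other positive point (Lemma 2.1). To our knowledge it has not been decided whether convergence is then global.

We prove that it is for $N\le3$ and constant relaxation in (1.2), whether or not (1.1) is solvable (Theorem 2.2). Our main result, Theorem 5.2, is that it need not be for any $N\ge8$. Let $\varphi$ be any positive continuous function on $[0,\infty)$ with $\varphi(0)=1$ and $\varphi(\infty)=0$, for instance $\varphi(t)=e^{-t}$. We find nodes $k_i,p_j$, exact data for $A=[\varphi(k_ip_j)]$, and an open set of starting points from which (1.2) and (1.3) oscillate and stay away from the solution. One example serves for all $\omega_n\in(0,1]$ with $\sum\omega_n=\infty$, and it survives small perturbations of $A$ and $b$. Section 6 draws the consequence for a question of Hofbauer and Sigmund [13] on Lotka–Volterra systems.

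It is known that stable linearizations at every point do not imply global stability for general systems; see Barabanov [1] and Cima et al. [6]. Here the nonlinearity is fixed and the kernel is prescribed, so only the nodes, the data and the starting point are free.

For widely spaced nodes and suitable data, the iteration approximates a chain of differential equations for the ratios $x_i/x_{i-1}$ (Section 3). Rapid changes travel along this chain in one direction, and slow changes are amplified in the other. A nonlinearity at each end converts one kind of change into the other. Section 4 shows that this loop regenerates itself, and Section 5 transfers the oscillation to the algorithms.

## 2. Assumptions, and convergence in low dimensions

Throughout, $x^0>0$, $0<\omega_n\le1$ and $\sum\omega_n=\infty$. A matrix is *totally positive* if all its minors are positive. We use three classical facts.

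- The eigenvalues of a totally positive matrix are real and positive [14].
- The matrix $[e^{s_it_j}]$ is totally positive if the $s_i$ and the $t_j$ are strictly increasing [14].
- If all principal minors of $A$ are positive, then the problem
$$x\ge0,\qquad Ax\ge b,\qquad x_j[Ax-b]_j=0\ \text{ for all } j \tag{2.1}$$
has exactly one solution [7]. It is the solution of (1.1) when there is one.

Multiplying a row of $A$ and the corresponding entry of $b$ by a positive number does not change the algorithms. Multiplying a column by a positive number only changes the unit of one unknown. We shall use the variables

$$w_i=\log(x_i/x_{i-1}),\qquad i=2,\dots,N. \tag{2.2}$$

**LEMMA 2.1.** *Let $A$ be totally positive and $\omega_n=\omega$. In the variables $\log x_j$, the derivative of (1.2) at any $x>0$ has all its eigenvalues in $[0,1)$. In particular, a positive solution of (1.1) attracts all nearby starting points.*

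PROOF. The derivative is $I-\omega P$, where $P_{ij}=a_{ij}x_j/[Ax]_i$. The matrix $P$ is stochastic and totally positive, so its eigenvalues lie in $(0,1]$. □

The next proof uses the eventual monotonicity of planar competitive maps, an idea of de Mottoni and Schiaffino [9].

**THEOREM 2.2.** *Let $N\le3$, let $A$ be totally positive, and let $\omega_n=\omega$. For all $b>0$ and $x^0>0$, the sequence (1.2) converges to the solution of (2.1).*

PROOF. Let $N=3$. By homogeneity, (1.2) induces a map on $(w_2,w_3)$. Its derivative is $I-\omega S$, where
$$S_{ik}=\sum_{j\ge k}(P_{ij}-P_{i-1,j}),\qquad i,k\in\{2,3\}.$$
Since $P_{ij}/P_{i-1,j}$ increases with $j$, we have $S_{ik}>0$. Also $S_{2k}+S_{3k}<1$. Thus each difference $\Delta^n=w^{n+1}-w^n$ is mapped to the next by an averaged derivative with positive diagonal, negative off-diagonal entries and positive column sums.

If $\Delta_2^n\Delta_3^n\le0$ for some $n$, this weak sign pattern persists. Otherwise the two components always share a sign, and their sum cannot change sign. In either case $w_2^n$ and $w_3^n$ are eventually monotone.

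It follows that $\hat x^n=x^n/\sum_jx_j^n$ converges, except possibly when $w_2^n\to-\infty$ and $w_3^n\to+\infty$. In that case $s^n=w_2^n+w_3^n$ satisfies $s^{n+1}=f(s^n)+o(1)$, where
$$f(s)=s+\omega\log\frac{b_3(a_{11}+a_{13}e^s)}{b_1(a_{31}+a_{33}e^s)},\qquad 0<f'<1.$$
The function $f$ has at most one fixed point, and any other level is eventually crossed in one direction only. So $s^n$ has a limit in $[-\infty,\infty]$, and again $\hat x^n$ converges. This scalar argument also covers $N=2$, and $N=1$ is trivial.

The sums $\sigma^n=\sum_jx^n_j$ satisfy $\log\sigma^{n+1}=(1-\omega)\log\sigma^n+\zeta^n$ with $\zeta^n$ convergent. Hence $x^n$ has a limit $\bar x\neq0$. If $\bar x_j>0$ then $[A\bar x]_j=b_j$. If $[A\bar x]_j<b_j$, then $x_j^n$ would grow geometrically. So $\bar x$ solves (2.1). □

## 3. A chain of ratios

In Sections 3 and 4, and in Lemma 5.1, we regard $x$ as a function of $w$ through (2.2) and the normalization $x_1+x_2=1$. Consider the system

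$$\dot w_i=F_i(w):=d_i(x_i^*-x_i)+c_{i+1}(x_{i+1}^*-x_{i+1}),\qquad i=2,\dots,N, \tag{3.1}$$

where the last term is absent for $i=N$. Here $x^*=(m,1-m,1,\dots,1)$ with $0<m<1$. Eventually all $c_i$ and $d_i$ will be positive. We begin with the following degenerate case, in which $N=8$ and $m$ does not appear:

$$\begin{aligned}
\dot w_2&=1-x_3,& \dot w_3&=\varepsilon(1-x_3)+\delta(1-x_4),\\
\dot w_4&=1-\tfrac12(x_4+x_5),\qquad& \dot w_5&=2\varepsilon(1-x_5)+\delta(1-x_6),\\
\dot w_6&=1-x_7,& \dot w_7&=\dot w_8=1-x_8 .
\end{aligned} \tag{3.2}$$

The parameters are a large number $K$, a small number $\delta$, and $\varepsilon=\delta^2/(2K)$. The system has the first integral $g=K(w_7-w_8)/\varepsilon$, in terms of which

$$x_6=e^{-\varepsilon g/K}\,x_7^2/x_8 . \tag{3.3}$$

We introduce the slow quantities
$$\rho=w_3,\qquad \alpha=\frac K\delta w_5,\qquad \beta=\frac K\delta(x_5-x_4),\qquad z=\alpha-\delta w_4-K(2w_6-w_7),$$
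and, with $X=(x_4+x_5)/2$, the fast quantities
$$h=(\log X,\log x_7,\log x_8),\qquad u=(X-1,\,x_7-1,\,x_8-1),$$
$$v=\frac{d}{dt}\log x_2=x_1(1-x_3),\qquad q=\frac{(x_7-x_8)^2}{x_8}.$$
Then $(w_2,\rho,\alpha,h,g)$ are global coordinates, and $x_3=e^\rho x_2$. We write
$$\|h\|=6|h_1|+3|h_2|+2|h_3|,\qquad |u|=|u_1|+|u_2|+|u_3|,\qquad \rho^+=\max(\rho,0).$$

**LEMMA 3.1.** *Solutions of (3.2) satisfy*

$$\dot\rho=\varepsilon(1-x_3+\beta)-\delta u_1,\qquad \dot z=-\varepsilon\beta-K(x_6-2x_7+x_8), \tag{3.4}$$

$$\dot h=v\mathbf 1-Mu+r,\qquad M=\begin{pmatrix}1&0&0\\1&1&1\\1&1&2\end{pmatrix},\qquad |r_j|\le|\dot w_3|+|\dot w_5|, \tag{3.5}$$

*and, almost everywhere,*

$$\frac d{dt}\|h\|\le 11|v|+11(|\dot w_3|+|\dot w_5|)-|u|, \tag{3.6}$$

$$\frac d{dt}\,|\log x_2+\rho^+|\le-|v|+\Big|\frac{d\rho^+}{dt}\Big|. \tag{3.7}$$

PROOF. We have $\dot w_4=-u_1$, and
$$\delta(1-x_4)=\delta\dot w_4+\varepsilon\beta,\qquad \delta(1-x_5)=\delta\dot w_4-\varepsilon\beta.$$
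The first identity gives the equation for $\rho$. The second gives $\dot\alpha=\delta\dot w_4-\varepsilon\beta+K(1-x_6)$, and hence the equation for $z$.

For (3.5), note that
$$\dot h_1=v+\dot w_3+\dot w_4+\frac{x_5}{2X}\dot w_5,\qquad \dot h_2=v+\dot w_3+\dots+\dot w_7,\qquad \dot h_3=\dot h_2+\dot w_8 .$$
Since $u_j$ has the sign of $h_j$, the term $-Mu$ contributes at most
$$(-6+3+2)|u_1|+(-3+2)|u_2|+(3-4)|u_3|=-|u|$$
to the derivative of $\|h\|$. This proves (3.6).

Finally, $\log x_2+\rho^+$ and $v$ have opposite signs. If $\rho>0$, the former is $\log x_3$. If $\rho\le0$, it is negative while $x_3<1$. This proves (3.7). □

Up to a term of order $\varepsilon$, the expression $x_6-2x_7+x_8$ equals $q\ge0$. The next lemma says that a rapid change in $x_2$ produces a definite amount of $q$, and therefore pushes $z$ down.

**LEMMA 3.2.** *There is a nonincreasing function $\kappa:[4,\infty)\to(0,\infty)$ with the following property. Let $4\le s\le g+2$, and let*
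$$\dot x_2=x_2v,\qquad \dot h=v\mathbf 1-Mu,\qquad v=(1-x_2)(1-sx_2),$$
*with $x_2(0)=\frac12$ and $\|h(0)\|\le11\log(g+2)$. Then $\int_0^1q\,dt\ge2\kappa(g)$.*

PROOF. The solutions exist on $[0,1]$ by the computation leading to (3.6). The admissible pairs $(s,h(0))$ form a compact set that increases with $g$. So it suffices to show that the integral never vanishes.

If it vanishes, then $h_2\equiv h_3$, whence $u_3=\dot h_2-\dot h_3=0$ and $h_2\equiv h_3\equiv0$. Then $\dot h_1=v-u_1=\dot h_2=0$, so $u_1$ and $v$ are constant. But $v(0)<0$, so $x_2$ sweeps out an interval, and the quadratic $(1-x_2)(1-sx_2)$ is not constant there. □

## 4. One cycle of the chain

Given $G\ge9$, let $\Sigma$ be the compact set defined by

$$x_1=\delta,\qquad \|h\|\le\delta^{1/2},\qquad |\alpha-g|\le1,\qquad |e^\rho-1-g|\le1,\qquad 4\le g\le G. \tag{4.1}$$

For small $\delta$ we have $x_3>1$ on $\Sigma$, so the flow crosses the hyperplane $x_1=\delta$ transversally there. We use the slow time $\tau=\varepsilon t$, and a prime denotes $d/d\tau$.

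**LEMMA 4.1.** *There are absolute constants $C_1,C_2$ such that the following holds if $K$ is large enough in terms of $G$, and $\delta$ is small enough in terms of $G$ and $K$. Every solution of (3.2) starting in $\Sigma$ passes through $x_1=\frac12$, and then, at a slow time $T>1$, reaches a point with*

$$x_1=\delta,\qquad \|h\|\le\delta^{3/4},\qquad |\alpha-g|\le\tfrac12,\qquad |e^\rho-1-g|\le\tfrac12 . \tag{4.2}$$

*The mean $\bar x_1=T^{-1}\int_0^Tx_1\,d\tau$ satisfies*

$$\bar x_1\ge\frac{g}{C_2K^2\log^2(g+2)},\qquad\text{and}\qquad \bar x_1\le\frac{C_1}{K^2}\ \text{ if } g\le6. \tag{4.3}$$

PROOF. Put $\Lambda=\log(g+2)$, $\kappa=\kappa(g)$ and $Q(\tau)=\int_0^{\tau/\varepsilon}q\,dt$. All estimates are made up to the first exit from the box
$$\tau,\ |\rho|,\ |\alpha|,\ \|h\|,\ |\log x_2|\le B.$$
The symbols $O$ and $o$ refer to $\delta\to0$ with $G,K,B$ fixed, uniformly over $\Sigma$. Step 5 will show that, for a suitable $B=B(G,K)$, the exit does not occur before the return.

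*Step 1: the slow equations.* In the box, $|u|$ and $\|h\|$ are comparable, and $w_4=O(1)$. Moreover
$$w_5=O(\delta),\qquad x_6=1+O(|u|+\varepsilon),\qquad w_6,\,w_7=O(|u|+\delta).$$
Since $\beta=(2KX/\delta)\tanh(w_5/2)$, it follows that

$$\beta-\alpha,\ z-\alpha=O(|u|+\delta),\qquad \dot w_3,\ \dot w_5=O(\varepsilon+\delta|u|). \tag{4.4}$$

Integrating (3.7) and (3.6) over a time at most $B/\varepsilon$ gives $\int|u|\,dt\le O(1)+O(\delta)\int|u|\,dt$. Hence

$$\int|u|\,dt=O(1). \tag{4.5}$$

By (3.3), $K(x_6-2x_7+x_8)=Kq-\varepsilon g\,(1+O(|u|+\varepsilon))$. So (3.4), (4.4) and (4.5) give

$$\rho'=1-x_3+z+R_1,\qquad z'=g-z-KQ'+R_2,\qquad \int(|R_1|+|R_2|)\,d\tau=o(1). \tag{4.6}$$

Consequently

$$z(\tau)=g+(z(0)-g)e^{-\tau}-K\int_0^\tau e^{s-\tau}\,dQ(s)+o(1),\qquad |z(0)-g|\le1+o(1). \tag{4.7}$$

*Step 2: the rise of $x_1$.* For $t\le3\log(1/\delta)$ we have $\int(|\dot w_3|+|\dot w_5|)\,dt=o(1)$, so $\rho=\rho(0)+o(1)$. Since $e^{\rho(0)}\ge4$, we get $\dot w_2\le-1+o(1)$ while $x_2\ge\frac12$. Thus $x_1=x_2=\frac12$ at a time $t_1\le2\log(1/\delta)$.

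By (3.7) and (3.6), $\|h\|\le11\Lambda+o(1)$ up to time $t_1+1$. By (3.5) and continuous dependence, the solution on $[t_1,t_1+1]$ is within $o(1)$ of one of the solutions in Lemma 3.2. Hence

$$Q(\tau_1)\ge\kappa,\qquad\text{where }\tau_1=\varepsilon(t_1+1)=o(1). \tag{4.8}$$

*Step 3: the fall of $x_1$.* For $\tau_1\le\tau\le1$ and large $K$, (4.7) and (4.8) give
$$1-x_3+z\le g+2-K\kappa/e+o(1)\le-K\kappa/3 .$$
Thus the total increase of $\rho$ on $[0,1]$ is $o(1)$, and

$$\rho(\tau)\le\Lambda-K\kappa\tau/3+o(1),\qquad 0\le\tau\le1. \tag{4.9}$$

The total variation of $\rho^+$ on this interval is therefore at most $\Lambda+o(1)$. By (3.7),

$$\int_0^{1/\varepsilon}|v|\,dt\le2\Lambda+o(1). \tag{4.10}$$

Let $\tau_2=3(\Lambda+2)/(K\kappa)$, which is at most $\frac12$ for large $K$. On $[\tau_2,1]$ we have $\rho\le-1$, and so $\dot w_2\ge\frac12$. Since $x_1\le e^{-w_2}$, it follows that $x_1<\delta$ from slow time $\tau_2+o(1)$ until slow time $1$.

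Define $T$ as the first slow time after $1$ at which $x_1=\delta$. From now on we consider only $\tau\le T$.

*Step 4: an upper bound for $Q$.* Since $v\le1$, (3.5) gives $\dot h_2\le4-x_7+o(1)$. Hence $x_7\le5$. Then $\dot w_8\ge1-5e^{w_8}$, so $x_7/x_8\le5$. It follows that
$$q=|x_7/x_8-1|\,|x_7-x_8|\le4|u| .$$

For $\tau\ge\frac34$ we have $v=O(\delta)$. By (3.6) and (4.4), whenever $\|h\|>\delta^{3/4}$,

$$\frac d{dt}\|h\|\le11|v|\,\mathbf 1_{\{\tau\le3/4\}}-\tfrac12|u| . \tag{4.11}$$

Together with (4.10), this shows that $\|h\|\le22\Lambda+o(1)$. It also shows that the integral of $|u|\,dt$ over the times with $\|h\|>\delta^{3/4}$ is at most $44\Lambda+o(1)$. At the remaining times $q=O(\delta^{3/4})|u|$, so by (4.5) they contribute $o(1)$ to $Q$. Therefore

$$Q\le176\Lambda+o(1)\le200\Lambda. \tag{4.12}$$

This bound does not depend on $K$.

After slow time $\frac34$, (4.11) makes $\|h\|$ decay exponentially in $t$ until it reaches $\delta^{3/4}$. Thus on $[1,T]$ we have $\|h\|\le\delta^{3/4}$ and $Q=Q(1)+o(1)$.

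*Step 5: the return.* By (4.7), (4.8) and (4.12), on $[1,T]$ we have
$$z=g-Le^{-\tau}+o(1),\qquad 0<L\le600K\Lambda,$$
with $L$ constant in time. Also $x_3=e^\rho+o(1)$ there. So

$$\rho'=1+g-e^\rho-Le^{-\tau}+R_3,\qquad \int|R_3|\,d\tau=o(1),\qquad \rho(1)\le-K\kappa/4 . \tag{4.13}$$

In particular $\rho\le\log(1+g)+o(1)$ on $[1,T]$.

Let $Y=\varepsilon w_2$, so that $Y'=1-x_3$. Then (4.6) gives

$$g\tau=KQ(\tau)+\big[z+\rho-Y\big]_0^\tau+o(1). \tag{4.14}$$

On $[1,T]$ we have $Y\ge Y(0)$, $z\le z(0)+1+o(1)$ and $\rho\le\rho(0)+\log\frac54+o(1)$. Hence $g\tau\le KQ+2$ there.

We can now fix $B$. Whenever the exit occurs, the preceding estimates bound the following quantities, up to that moment, in terms of $G$ and $K$ alone:

- $\tau$, $\|h\|$ and $Q$, as shown above;
- $z$, by (4.7), and then $\alpha$, since $|w_6|,|w_7|\le\|h\|+o(1)$;
- $\rho$, since $\rho\le\Lambda+o(1)$ and, by (4.6) and (4.7),
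$$\rho'\ge-KQ-4+R_1; \tag{4.15}$$
- $\log x_2$, since $x_2$ increases whenever $x_2<e^{-\rho}$.

Choose $B$ larger than these bounds. Then $T$ is finite, and the solution stays in the box up to $T$.

Put $\Theta=K\kappa(G)/(5G+5)$. By (4.13), $\rho\le-1$ on $[1,1+\Theta]$ for large $K$, and there $Y'\ge\frac12$. Moreover $Y'>0$ whenever $\rho\le0$. So $\rho$ has a first zero $\tau_3>1$, with
$$1+\Theta\le\tau_3<T,\qquad Y(\tau_3)\ge Y(0)+\Theta/2 .$$
Since $Y'\ge-(G+1)$ on $[1,T]$ and $Y(T)=Y(0)$, we get $T-\tau_3\ge\Theta/(2G+2)$.

For large $K$ we have $Le^{-\tau}\le600K\Lambda e^{-\Theta}\le\frac18$ on $[\tau_3,T]$. Up to $o(1)$, $e^\rho$ therefore lies between the solutions of the logistic equations
$$y'=y(g+\tfrac78-y)\qquad\text{and}\qquad y'=y(g+1-y),\qquad y(\tau_3)=1 .$$
As $T-\tau_3$ is large with $K$, this gives $|e^{\rho(T)}-1-g|\le\frac12$. Also $\alpha(T)=z(T)+o(1)$ and $|z(T)-g|\le\frac18+o(1)$. This proves (4.2).

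*Step 6: the mean of $x_1$.* Write $Q=Q(T)$. Now (4.14) gives $|gT-KQ|\le2$, so
$$\frac{K\kappa}{2g}\le T\le\frac{2KQ}{g}.$$
By Step 3, $\int_0^Tx_1\,d\tau\le\tau_2+o(1)$. Hence $\bar x_1\le7g(\Lambda+2)/(K\kappa)^2$. For $g\le6$ we have $\kappa\ge\kappa(6)$, which gives the upper bound in (4.3).

By (4.15) and $\rho(0)\ge\log4$, we have $e^\rho>2$ for $\tau\le1/(2KQ)$. While this holds, $x_1$ cannot cross the value $\frac12$ downward. So $x_1\ge\frac12$ from slow time $\varepsilon t_1=o(1)$ until slow time $1/(2KQ)$. It follows that $\int_0^Tx_1\,d\tau\ge1/(5KQ)$, and
$$\bar x_1\ge \frac{g}{10K^2Q^2}.$$
With (4.12) this is the lower bound in (4.3). □

## 5. Divergence of the algorithms

We first remove the degeneracy of (3.2). The first integral then drifts, and (4.3) lets us make it drift inward at both ends of its range. Let $\phi_t$ denote the flow of (3.1).

**LEMMA 5.1.** *For every $N\ge8$ there are positive coefficients $c_i,d_i$, a number $m\in(0,1)$, a nonempty compact set $\mathcal C\subset\mathbb R^{N-1}$ and a time $t_0>0$ such that*

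*(a) $\phi_{t_0}(\mathcal C)$ lies in the interior of $\mathcal C$;*

*(b) every solution starting in $\mathcal C$ has $x_1<\frac1{10}$ at some time in $[0,t_0]$, and $x_1>\frac25$ at another.*

PROOF. First let $N=8$. Choose $G\ge9$ so that $g>2C_1C_2\log^2(g+2)$ for $G-2\le g\le G$. Fix $K$ and $\delta<\frac1{10}$ as in Lemma 4.1, with $m:=2C_1/K^2<1$. By (4.3),

$$\bar x_1<m\ \text{ if } g\le6,\qquad \bar x_1>m\ \text{ if } g\ge G-2. \tag{5.1}$$

Replace the vanishing coefficients $d_2,d_6,d_7$ in (3.2) by a small number $\mu>0$. The set $\Sigma$ is compact and the returns in Lemma 4.1 are transversal. So for small $\mu$, every solution starting in $\Sigma$ still passes through $x_1>\frac25$ and returns to $x_1=\delta$. At the return, the conditions on $h,\alpha,\rho$ in (4.1) hold strictly. Also (5.1) remains valid, with $g$ evaluated at the start. The return times lie in an interval $[t_-,t_+]$, with $t_->0$, independent of $\mu$.

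Define
$$\ell_8=1,\qquad \ell_{i-1}=-\ell_id_i/c_i\quad(i=8,\dots,3),\qquad g_\mu=-\frac K\varepsilon\sum_{i=2}^8\ell_iw_i .$$
Then $\ell_7=-1$, $\ell_2>0$, and $\ell_i=O(\mu)$ for $i\le6$. Thus $g_\mu\to g$ locally uniformly as $\mu\to0$. In the derivative of $g_\mu$ the terms containing $x_3,\dots,x_8$ cancel, leaving

$$\dot g_\mu=\frac K\varepsilon\,\ell_2\,\mu\,(m-x_1). \tag{5.2}$$

Take $\mu$ so small that, on all these cycles, $|g_\mu-g|<\frac14$ and $g_\mu$ changes by less than $\frac14$.

Let $D$ be the set of points of $\Sigma$ where the conditions on $h,\alpha,\rho$ are strict and $5<g_\mu<G-1$. It is nonempty and relatively open in the hyperplane $x_1=\delta$. By (5.1) and (5.2), $g_\mu$ strictly increases over a cycle starting with $g_\mu\le\frac{11}2$, and strictly decreases over one starting with $g_\mu\ge G-\frac32$. Hence every point of $\bar D$ returns to $D$.

Put $\mathcal C=\bigcup_{0\le t\le t_+}\phi_t(\bar D)$ and $t_0=2t_+$. The set $\mathcal C$ is compact and forward invariant. It contains $\bigcup_{t>0}\phi_t(D)$, which is open by transversality and contains $\phi_{t_0}(\mathcal C)$. This gives (a). Every solution starting in $\mathcal C$ completes a full cycle by time $t_0$, which gives (b).

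For $N>8$, append successively the equations $\dot w_i=1-x_{i-1}e^{w_i}$, $i=9,\dots,N$. At each stage $x_{i-1}$ is bounded above and away from zero on $\mathcal C$. So we may replace $\mathcal C$ by its product with a large interval, at whose ends $\dot w_i$ points strictly inward. The result is (3.1) with $c_9=\dots=c_N=0$. Properties (a) and (b) persist when these coefficients are made small and positive. □

We now return to unnormalized vectors $x$. Given $\theta>0$, define a matrix $H$ by

$$[Hx]_1=x_1+x_2,\qquad [Hx]_i=[Hx]_{i-1}+\theta(d_ix_i+c_{i+1}x_{i+1}),\quad i=2,\dots,N, \tag{5.3}$$

again without the last term for $i=N$. Since all $d_i$ are positive, back substitution shows that $H$ is invertible. After a positive scaling of its columns, $H$ becomes the matrix

$$\Gamma_{ij}=\begin{cases}1,&j\le i,\\ \gamma_i,&j=i+1,\\ 0,&j>i+1,\end{cases} \tag{5.4}$$

where $\gamma_1=1/(1+\theta d_2)$ and $\gamma_i=c_{i+1}/(c_{i+1}+d_{i+1})$ for $2\le i<N$. All $\gamma_i$ lie in $(0,1)$.

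**THEOREM 5.2.** *Let $N\ge8$, and let $\varphi$ be positive and continuous on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi(t)\to0$ as $t\to\infty$. There are nodes*
$$k_1>\dots>k_N>0,\qquad 0<p_1<\dots<p_N,$$
*and positive vectors $\tilde b,\tilde x$, such that the following holds for all $(A,b,x^0)$ sufficiently close to $([\varphi(k_ip_j)],\tilde b,\tilde x)$.*

*(i) $A$ is invertible and $A^{-1}b>0$.*

*(ii) For every sequence $\omega_n\in(0,1]$ with $\sum\omega_n=\infty$, the iterates of (1.2), and those of (1.3), do not converge. They remain in a compact subset of the open positive orthant that does not contain $A^{-1}b$.*

*For $\varphi(t)=e^{-t}$, all these matrices $A$ may be taken to be totally positive.*

PROOF. We first prove (i) and (ii) for $(A,b)$ near $(H,Hx^*)$, with $\theta$ small.

The compact set $\bigcup_{0\le t\le t_0}\phi_t(\mathcal C)$ does not contain the rest point $w(x^*)$, by Lemma 5.1(b). Let $\mathcal N$ be a compact neighbourhood of that set which also omits $w(x^*)$. Write $\sigma=x_1+x_2$, and put
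$$C=1+\max_{\mathcal N}|F_2|,\qquad \mathcal X=\{x>0:\ w(x)\in\mathcal N,\ |\log\sigma|\le C\theta\}.$$

Suppose the entries of $(A,b)$ are within $\theta^2$ of those of $(H,Hx^*)$. By (5.3), uniformly on $\mathcal X$,

$$[b-Ax]_1=-\log\sigma+O(\theta^2),\qquad [b-Ax]_i-[b-Ax]_{i-1}=\theta F_i(w)+O(\theta^2). \tag{5.5}$$

In particular $b_j=1+O(\theta)$ and $[b-Ax]_j=O(\theta)$. So if $x^n\in\mathcal X$, both algorithms satisfy
$$\log x_j^{n+1}-\log x_j^n=\omega_n\big([b-Ax^n]_j+O(\theta^2)\big),$$
uniformly in $\omega_n\in(0,1]$. Therefore

$$w^{n+1}=w^n+\omega_n\theta\,\big(F(w^n)+O(\theta)\big). \tag{5.6}$$

The increment of $\log\sigma$ lies between the increments of $\log x_1$ and $\log x_2$. So for small $\theta$,
$$|\log\sigma^{n+1}-(1-\omega_n)\log\sigma^n|\le\omega_nC\theta ,$$
and the condition $|\log\sigma|\le C\theta$ is preserved.

Start with $w(x^0)$ in the interior of $\mathcal C$ and $|\log\sigma^0|<C\theta$. Let $W(t)$ be the polygon taking the value $w^n$ at time $\theta\sum_{i<n}\omega_i$. As long as its vertices lie in $\mathcal N$, (5.6) gives $\dot W=F(W)+O(\theta)$.

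Suppose $W(jt_0)\in\mathcal C$. By Gronwall's inequality, $W$ stays within $O(\theta)$ of the exact solution through that point on $[jt_0,(j+1)t_0]$. For small $\theta$, independent of $j$ and of the $\omega_n$, it therefore stays in $\mathcal N$, and $W((j+1)t_0)\in\mathcal C$ by Lemma 5.1(a).

By induction, $x^n\in\mathcal X$ for all $n$. By Lemma 5.1(b), the ratio $x_1^n/(x_1^n+x_2^n)$ is infinitely often below $\frac15$ and infinitely often above $\frac13$. So the sequence does not converge.

Fix such a $\theta$. If $(A,b)$ is close enough to $(H,Hx^*)$, then $A^{-1}b$ exists and is close to $x^*$. It is therefore positive and lies outside $\mathcal X$.

Rescaling the unknowns gives the same conclusions for all matrices in a neighbourhood of $\Gamma$, with open sets of data and starting points. Choose $s_i>0$ with $\varphi(s_i)=\gamma_i$ for $i<N$, let $s_N=1$, and put
$$p_j=R^j,\qquad k_i=s_iR^{-i-1}.$$
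As $R\to\infty$,
$$\varphi(k_ip_j)=\varphi(s_iR^{\,j-i-1})\longrightarrow\Gamma_{ij}.$$
For large $R$ the $k_i$ decrease, and the matrix lies in that neighbourhood.

Finally, $[e^{-k_ip_j}]$ is totally positive because both $-k_i$ and $p_j$ increase, and total positivity is an open condition. □

## 6. Applications

### 6.1 Remote sensing

Let $p$ be the absorber amount and $k_i$ the absorption coefficient of channel $i$. The transmittance is then $e^{-k_ip}$, the case $\varphi(t)=e^{-t}$ of Theorem 5.2. Quadrature weights only scale the columns, so they do not affect the conclusion.

It is customary to pair each level with the channel whose weighting function peaks there. This condition on the matrix does not ensure convergence. Choose a strictly concave $\psi$ with $\psi'(p_i)=k_i$ for all $i$. Then $e^{\psi(p)-k_ip}$ has its maximum at $p_i$. The matrix $[e^{\psi(p_j)-k_ip_j}]$ has every row maximum on the diagonal, and it differs from our example only by a column scaling. A different column scaling turns the starting point into a constant profile.

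In particular, sustained oscillation is not evidence of inconsistent data. Conversely, by Theorem 2.2, inconsistent data need not cause oscillation.

### 6.2 Gold's deconvolution

With $s_i=-k_i$ and $t_j=p_j$, the Gaussian matrix $[e^{-(s_i-t_j)^2/2}]$ is a row and column scaling of $[e^{-k_ip_j}]$. So Theorem 5.2 applies to Gaussian deconvolution on suitable grids. When the two grids coincide, the matrix is symmetric positive definite and the unrelaxed iteration converges by [10, 11]. Symmetry of the underlying kernel thus does not suffice once the measurement and reconstruction grids differ.

### 6.3 Lotka–Volterra systems

A continuous counterpart of (1.2) is

$$\dot x_j=x_j\,(b_j-[Ax]_j),\qquad j=1,\dots,N. \tag{6.1}$$

The matrix $-A$ is called *D-stable* if all eigenvalues of $-DA$ have negative real part for every positive diagonal matrix $D$. Hofbauer and Sigmund [13, Chapter 15] raise the question whether this makes a positive equilibrium of (6.1) globally stable. If $A$ is totally positive, then $-A$ and all its principal submatrices are D-stable, with real spectra.

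**COROLLARY 6.1.** *For every $N\ge8$ there are a totally positive matrix $A$ and a vector $b>0$ such that (6.1) has an asymptotically stable positive equilibrium, while a nonempty open set of solutions stay bounded, stay away from the boundary of the orthant, and do not converge. The same holds for all nearby $A$ and $b$.*

PROOF. For $(A,b)$ near $(H,Hx^*)$, (5.5) shows that on $\mathcal X$
$$\dot w=\theta\,(F(w)+O(\theta)),\qquad \Big|\frac d{dt}\log\sigma+\log\sigma\Big|<C\theta .$$
The Gronwall argument and the approximation of $\Gamma$ in the proof of Theorem 5.2 now apply unchanged. The Jacobian at the equilibrium is $-\mathrm{diag}(A^{-1}b)A$, whose eigenvalues are negative. □

We claim no priority for counterexamples among general D-stable matrices. The content of the corollary is that even total positivity is not enough.

Our construction selects the nodes and the data. It requires several widely separated scales and produces ill-conditioned matrices. It does not show failure on a prescribed grid, such as an equally spaced one. Whether total positivity implies global convergence for $4\le N\le7$ remains open.
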